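# On the Spectrum Representation of $f$-Divergences: A Short Proof and a Boundary Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sason (2018) expressed an $f$-divergence $D_f(P\|Q)$, for differentiable convex $f$, as a weighted integral of the relative information spectrum. This paper proves both parts of his theorem together, by differentiating one function and interchanging two integrals. The proof applies to every convex $f\colon(0,\infty)\to\mathbb R$ with $f(1)=0$ and to every pair of probability measures. It yields the original formulas when $Q\ll P$, a condition that the original proof uses tacitly. In general it yields an additional explicit boundary term, and a two-point example shows that this term cannot be omitted.

## I. Introduction

The $f$-divergences of Ali and Silvey [1] and Csiszár [2] include many of the quantities by which information theory and statistics compare probability measures, such as the relative entropy, the chi-squared divergence and the total variation distance. An integral representation separates the role of $f$ from that of the measures, so that these quantities can be studied together.

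One family of representations uses the DeGroot statistical information or the $E_\gamma$ divergence (see Liese and Vajda [3], and Sason and Verdú [4]). Another uses the relative information spectrum, which is the distribution function of the log-likelihood ratio under $P$. Following the special cases in [4], Sason [5, Theorem 1] gave a representation of the second kind for all differentiable convex $f$ with $f(1)=0$. This leading theorem of [5] is our subject. The inequalities and local expansions in [5] are independent of it and are not treated here.

The earlier work closest to ours is the following.

1. The proof in [5] is the only proof of that theorem known to us. It uses three lemmas, the two inverse branches of an auxiliary function, and a perturbation that removes a strict convexity assumption. We take the auxiliary function from [5], in a different variable, and need none of these steps.
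2. Our tool is the classical layer cake argument, which turns an expectation into an integral of tail probabilities by Fubini's theorem (see [6, Theorem 1.13] and [7]).
3. Liu, Hirche and Cheng [8] use that argument for $P\ll Q$ to write $D_f$ through $f(0)$, $f'$ and the tails of the likelihood ratio under $Q$, and they extend the formula to quantum states (see also [9, Remark 6.1]).
4. Hiai, Mosonyi and Tomamichel [10, Corollary III.16] integrate a second-order scalar identity to obtain the $E_\gamma$ representation for general convex $f$ and arbitrary probability measures.

Representations by Neyman–Pearson error probabilities are also studied in [10, Section III.D], and relative information spectra in [11]. We have not compared our formulas with those two treatments, and we claim no priority for the added generality. Our contribution is the short proof, together with the exact range of validity of the statement in [5].

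Section II fixes the notation. Section III proves the representation, compares the proof with the original one, and applies it to three divergences whose generators are not differentiable. The calculations for these applications are in Appendix A.

## II. Preliminaries and Notation

Let $P$ and $Q$ be probability measures on a common measurable space, with densities $p$ and $q$ with respect to $\mu:=P+Q$. Expectations are taken under $P$, and $0\cdot\infty:=0$. We write
$$m:=Q(p=0),$$
so that $m=0$ if and only if $Q\ll P$.

**Definition 1.** The *likelihood ratio* is $L:=p/q\in(0,\infty]$, defined on $\{p>0\}$ and hence $P$-almost surely. The *relative information spectrum* is
$$\mathbb F_{P\|Q}(x):=P[\log L\le x],\qquad x\in\mathbb R.$$
At $L=\infty$, a function of $L$ is assigned its limiting value.

Let $\mathcal C$ be the set of convex functions $f\colon(0,\infty)\to\mathbb R$ with $f(1)=0$. Each $f\in\mathcal C$ is locally Lipschitz. Its right derivative, denoted by $f'$, is finite and non-decreasing. The supporting lines at $1$ and at $t$ give
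$$(t-1)f'(1)\le f(t)\le (t-1)f'(t),\qquad t>0. \tag{1}$$

**Definition 2.** For $f\in\mathcal C$, the *$f$-divergence* is
$$D_f(P\|Q):=\int_{\{pq>0\}}q\,f\Bigl(\frac pq\Bigr)\,d\mu+P(q=0)\lim_{t\to\infty}\frac{f(t)}t+m\,f(0), \tag{2}$$
where $f(0):=\lim_{t\downarrow0}f(t)$. Both limits lie in $(-\infty,\infty]$.

Since $dP=p\,d\mu$, we have
$$\mathbb E\Bigl[\frac1L\Bigr]=\int_{\{p>0\}}q\,d\mu=1-m, \tag{3}$$
and the first two terms of (2) combine to give
$$D_f(P\|Q)=\mathbb E\Bigl[\frac{f(L)}L\Bigr]+m\,f(0). \tag{4}$$
The expectation in (4) exists in $(-\infty,\infty]$, by (3) and the left inequality in (1).

## III. Integral Representations of $f$-Divergences

For $\beta>0$, let $\sigma(\beta):=1$ if $\beta\ge1$, and $\sigma(\beta):=-1$ otherwise. As in [5], for $f\in\mathcal C$ and $c\in\mathbb R$, define
$$w_f(\beta):=\frac1\beta\left|f'(\beta)-\frac{f(\beta)+f'(1)}\beta\right|,\qquad 
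\widetilde w_{f,c}(\beta):=w_f(\beta)+\frac{c\,\sigma(\beta)}{\beta^2}, \tag{5}$$
$$G_{P\|Q}(\beta):=\begin{cases}1-\mathbb F_{P\|Q}(\log\beta),&\beta\ge1,\\ \mathbb F_{P\|Q}(\log\beta),&0<\beta<1,\end{cases} \tag{6}$$
and write $\langle u,v\rangle:=\int_0^\infty u(\beta)v(\beta)\,d\beta$.

**Theorem 1.** *Let $f\in\mathcal C$ and $c\in\mathbb R$, and let $P$ and $Q$ be arbitrary probability measures. Then $\langle\widetilde w_{f,c},G_{P\|Q}\rangle$ exists in $(-\infty,\infty]$, and*
$$D_f(P\|Q)=\langle\widetilde w_{f,c},G_{P\|Q}\rangle+m\,\bigl(f(0)+f'(1)-c\bigr). \tag{7}$$
*In particular, if $Q\ll P$, then*

a) $D_f(P\|Q)=\langle w_f,G_{P\|Q}\rangle$;

b) $D_f(P\|Q)=\langle\widetilde w_{f,c},G_{P\|Q}\rangle$ *for every $c\in\mathbb R$.*

*Proof.* We first identify the weight as a derivative, up to sign. Let
$$h(t):=\frac{f(t)}t+\bigl(c-f'(1)\bigr)\Bigl(1-\frac1t\Bigr),\qquad N(t):=tf'(t)-f(t)-f'(1).$$
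Then $h(1)=0$, $h'(t)=(N(t)+c)/t^2$ and $w_f(t)=|N(t)|/t^2$. By (1),
$$f'(t)-f'(1)\le N(t)\le t\,\bigl(f'(t)-f'(1)\bigr).$$
Since $f'$ is non-decreasing, $|N|=\sigma N$. Hence
$$\widetilde w_{f,c}=\sigma h'. \tag{8}$$

Next, let $I$ be the random interval between $1$ and $L$, that is, $I:=[1,L)$ if $L\ge1$ and $I:=[L,1)$ otherwise. By (6), $G_{P\|Q}(\beta)=P[\beta\in I]$. Therefore
$$\langle\widetilde w_{f,c},G_{P\|Q}\rangle=\mathbb E\Bigl[\int_I\widetilde w_{f,c}(\beta)\,d\beta\Bigr]=\mathbb E\Bigl[\int_1^Lh'(\beta)\,d\beta\Bigr]=\mathbb E[h(L)], \tag{9}$$
where

- the first equality is the Fubini–Tonelli theorem, which applies, with values in $(-\infty,\infty]$, because $\widetilde w_{f,c}(\beta)\ge-|c|\beta^{-2}$ and, by (3), $\mathbb E\int_I\beta^{-2}\,d\beta=\mathbb E|1-1/L|\le2$;
- the second follows from (8), with $\sigma$ accounting for the orientation of the integral;
- the third is the fundamental theorem of calculus for the locally Lipschitz function $h$, extended to $L=\infty$ by monotone convergence for $w_f$ and the integrability of $\beta^{-2}$ on $[1,\infty)$.

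By (3), $\mathbb E[h(L)]=\mathbb E[f(L)/L]+m\,(c-f'(1))$. Adding $m\,(f(0)+f'(1)-c)$ to both ends of (9) and using (4) gives (7). If $Q\ll P$, then $m=0$, which gives b), and a) is the case $c=0$. ∎

In [5, Theorem 1], a) and b) are stated for differentiable $f$ without the condition $Q\ll P$. That condition is used in the proof of [5, Lemma 2], where the divergence is written as an integral with respect to $P$. It is used again in [5, Lemma 3], where $\mathbb E[1/L]$ is set equal to $1$. Without it, the identities can fail.

**Example 1.** Let $P=(1,0)$, $Q=(\frac12,\frac12)$ and $f(t)=(t-1)^2$. Then $D_f(P\|Q)=1$. Since $L=2$ almost surely under $P$, the function $G_{P\|Q}$ is the indicator of $[1,2)$, and
$$\langle w_f,G_{P\|Q}\rangle=\int_1^2(1-\beta^{-2})\,d\beta=\tfrac12 .$$
The difference is the boundary term $m\,(f(0)+f'(1))=\frac12$.

**Remark 1.** By (7), the identity $D_f(P\|Q)=\langle\widetilde w_{f,c},G_{P\|Q}\rangle$ holds if and only if $Q\ll P$, or $c=f(0)+f'(1)$, or the integral is infinite. Theorem 1 therefore proves the statement in [5] in every case where it is true, and corrects it in all others.

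**Remark 2.** For $c=0$, the function $h$ is $g\circ\log$, where $g$ is the function in [5, Lemma 1]. The proof in [5] integrates the tail probabilities of $h(L)$, and must then convert them into those of $L$. It takes five steps:

1. It assumes that $f$ is strictly convex at $1$, and proves that $g$ is strictly monotone on each half-line, using conjugate functions and [3, Theorem 3].
2. It represents $D_f$ through the two inverse branches of $g$.
3. It removes these inverses by a change of variables.
4. It removes the strict convexity assumption by applying the result to $f(t)+t^2-1$ and to $t^2-1$, and subtracting.
5. It proves a separate integral identity to introduce $c$.

In (9) the integration runs over the values of $L$ from the start. Nothing is inverted, so strict convexity plays no role and steps 2–4 disappear. Step 1 reduces to the sign of $N$, and step 5 is absorbed in the definition of $h$. Moreover, step 4 cancels $\chi^2(P\|Q)$ from both sides of an equality, which requires $\chi^2(P\|Q)<\infty$. The proof above needs no finiteness assumption.

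The $E_\gamma$ divergence, the DeGroot statistical information $\mathcal I_\omega$ and the total variation distance $|P-Q|$ are the $f$-divergences generated, respectively, by
$$(t-\gamma)^+,\qquad \phi_\omega(t):=\min\{\omega,1-\omega\}-\min\{\omega t,1-\omega\},\qquad |t-1|.$$
These functions are not differentiable, and [5, Theorem 2] reaches them through differentiable approximations and limits. Theorem 1 applies to them directly.

**Theorem 2.** *The following hold for all probability measures $P$ and $Q$.*

1) *For $\gamma\ge1$,*
$$E_\gamma(P\|Q)=\gamma\int_\gamma^\infty\frac{1-\mathbb F_{P\|Q}(\log\beta)}{\beta^2}\,d\beta. \tag{10}$$

2) *For $\omega\in(0,1)$ and $\tau:=(1-\omega)/\omega$,*
$$\frac{\mathcal I_\omega(P\|Q)}{1-\omega}=\begin{cases}\displaystyle\int_\tau^\infty\frac{1-\mathbb F_{P\|Q}(\log\beta)}{\beta^2}\,d\beta,&\omega\le\frac12,\\[3mm] \displaystyle m+\int_0^\tau\frac{\mathbb F_{P\|Q}(\log\beta)}{\beta^2}\,d\beta,&\omega\ge\frac12.\end{cases} \tag{11}$$

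3) *The total variation distance satisfies*
$$|P-Q|=2\int_1^\infty\frac{1-\mathbb F_{P\|Q}(\log\beta)}{\beta^2}\,d\beta=2m+2\int_0^1\frac{\mathbb F_{P\|Q}(\log\beta)}{\beta^2}\,d\beta. \tag{12}$$

The proof is given in Appendix A. For $m=0$, these are the corresponding formulas of [5, Theorem 2].

## Appendix A: Proof of Theorem 2

With $c=f'(1)$, equations (7) and (8) become
$$D_f(P\|Q)=\int_0^\infty\sigma(\beta)\Bigl(\frac{f(\beta)}\beta\Bigr)'\,G_{P\|Q}(\beta)\,d\beta+m\,f(0). \tag{13}$$
Also, by (3) and (4), adding a multiple of $t-1$ to $f$ does not change $D_f$.

1) For $f(t)=(t-\gamma)^+$, we have $f(0)=0$ and $(f(\beta)/\beta)'=\gamma\beta^{-2}\,1\{\beta\ge\gamma\}$. Substituting in (13) gives (10).

2) If $\omega\le\frac12$, then $\tau\ge1$ and $\phi_\omega(t)=\omega(t-\tau)^+-\omega(t-1)$. Hence $\mathcal I_\omega=\omega E_\tau$, and (10) gives the first line of (11). If $\omega\ge\frac12$, then $\tau\le1$ and $\phi_\omega(t)=(1-\omega-\omega t)^+$, so that
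$$\phi_\omega(0)=1-\omega,\qquad\Bigl(\frac{\phi_\omega(\beta)}\beta\Bigr)'=-\frac{1-\omega}{\beta^2}\,1\{\beta<\tau\}.$$
Substituting in (13) gives the second line of (11).

3) Since $|t-1|=4\phi_{1/2}(t)+(t-1)$, we have $|P-Q|=4\,\mathcal I_{1/2}(P\|Q)$. The two lines of (11) at $\omega=\frac12$ give (12). ∎
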